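# How Far Nonparametric Regression Can Adapt When the Error Distribution Varies with the Covariates

Claude

*Autonomous unpublished manuscript*

**Abstract**

We estimate a regression function of $d$ covariates at an interior point when the error distribution is unknown and changes with the covariates. The regression function is Hölder with exponent $\beta$ and constant $L$. Standardized features of the error distribution are Hölder with exponent $\gamma$ and constant $M$. Near the point, the errors are close to a law with finite variance $\sigma^2$ and finite Fisher information $I$.

We find the exact asymptotic minimax radius of equal-tailed error bounds. It is attained by an asymptotically normal estimator that uses the smoothness constants but not the error law. The radius is that of Gaussian regression with variance $1/J$, where $J=I$ if $M=0$ or $\gamma>\beta$, and $J=1/\sigma^2$ if $M>0$ and $\gamma<\beta$. When $\gamma=\beta$, linear smoothing can be improved if and only if $M<L(I-\sigma^{-2})^{1/2}$. For $\beta=1$ we obtain $J$ in closed form.

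For non-Gaussian errors we also find the price of guarding against dependence. Coming within $\delta$ of the optimal error probability under independence inflates the worst-case radius, over any class with $M>0$ and $\gamma\le\beta$, by a factor of order $(\log 1/\delta)^{\beta/(2\beta+d)}$.

*Keywords:* Adaptive Estimation; Efficiency Bound; Local Likelihood; Minimax; Modulus of Continuity; Nonparametric Regression.

*AMS subject classifications:* 62G08, 62G20, 62C20. *JEL Codes:* C13, C14.

## 1 Introduction

In a linear regression with errors independent of the regressors, ignorance of the error density need not cost anything to first order. Stein (1956) raised this possibility, Stone (1975) established it for symmetric location, and Bickel (1982) established it for regression. An estimated score replaces the error variance $\sigma^2$ by the inverse Fisher information $1/I$. If only the conditional mean of the error is restricted, the gain disappears and weighted least squares is efficient (Chamberlain, 1987).

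Linton and Xiao (2001, 2007) carried adaptation over to the nonparametric regression
$$Y_i=m(X_i)+\varepsilon_i,\qquad E(\varepsilon_i\mid X_i)=0,\qquad i=1,\dots,n,\tag{1}$$
with $X_i\in\mathbb R^d$. Theorem 1 of their 2001 paper gives a feasible estimator with kernel $K$ and bandwidth $h$ such that
$$\sqrt{nh^d}\,\{\hat\theta-m(x)\}\Rightarrow N\big(0,\ \|K\|^2/\{f_X(x)I\}\big),\tag{2}$$
where $f_X$ is the covariate density. This is the limit of the infeasible local likelihood estimator of Staniswalis (1989). The theorem requires errors independent of the covariates, a symmetric error density with several derivatives, undersmoothing, and $nh^{d+9}\to\infty$. Jin, Su and Xiao (2015) allow conditional heteroskedasticity.

The closest work to ours is Young, Shah and Samworth (2026). They drop both independence and symmetry, and remove the bias of an estimated score by subtracting its average over a wider window, which they call an outrigger. Under smoothness conditions, and given a smooth and consistent estimator of the conditional score, they recover the local likelihood variance. They also prove minimax optimality up to a factor depending on the smoothness and the dimension.

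These results give conditions for full adaptation. We ask how much adaptation is possible given only a bound on how fast the error distribution changes. Suppose that $m$ has Hölder exponent $\beta$ and constant $L$, and that the error distribution has exponent $\gamma$ and constant $M$ in the sense of Assumption A5 below. We assume finite $\sigma^2$ and $I$, and prove three theorems.

Theorem 1 gives the limit distribution of a family of feasible estimators under such dependence. As a special case it yields (2) without symmetry, without smoothness of the error density beyond finite information, and without $nh^{d+9}\to\infty$.

Theorem 2 is the main result. For the equal-tailed criterion of Huber (1968), and with the smoothness constants known, it gives the exact minimax constant among all estimators and attains it. The constant depends on the error law through one effective information $J$. With $\kappa^2=I-\sigma^{-2}$:

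| Error distribution | Effective information |
|---|---|
| $M=0$, or $\gamma>\beta$ | $J=I$ |
| $\gamma=\beta$ and $0<M<\kappa L$ | $\sigma^{-2}<J<I$, explicit if $\beta=1$ |
| $\gamma=\beta$ and $M\ge\kappa L$, or $\gamma<\beta$ and $M>0$ | $J=\sigma^{-2}$ |

The first row is the situation of the papers above. The other rows describe what happens when full adaptation fails. The middle row matters in practice, since there is often no reason to think that the skewness of an outcome changes more smoothly than its mean.

Theorem 3 concerns a statistician who does not know $\gamma$ or $M$. For non-Gaussian errors, it gives the order of the worst-case cost of near efficiency under independence when in fact $M>0$ and $\gamma\le\beta$. The constant is exact if $\gamma<\beta\le1$.

Several of our tools are borrowed.

- The wider window is due to Young, Shah and Samworth (2026).
- Estimating the score through moment equations goes back to Cox (1985) and Newey (1988).
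- The duality between linear estimators and a modulus of continuity, with its rescaling, comes from Donoho and Liu (1991), Donoho and Low (1992) and Donoho (1994).
- Armstrong and Kolesár (2018, 2021) use that duality for confidence limits and for approximately valid moment conditions.
- The trade-off in Theorem 3 is of the type studied by Bickel (1984), Lepski (1990) and Brown and Low (1996).

Section 2 constructs the estimator, Section 3 states the results, and Section 4 evaluates the bound in an example. Proofs are in the appendix.

We write $\|\cdot\|$ for the Euclidean norm of a weight vector or the $L^2$ norm of a function, $\mathbb B_r$ for the closed ball of radius $r$ about $0$, and $\Phi$ for the standard normal distribution function. For $s>0$ let $\ell(s)=\lceil s\rceil-1$, let $\Pi_s$ be the polynomials of degree at most $\ell(s)$, and put
$$[g]_{s,\mathbb B}=\max_{|j|=\ell(s)}\ \sup_{u\ne u'\in\mathbb B}\frac{|D^jg(u)-D^jg(u')|}{|u-u'|^{s-\ell(s)}}.$$
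The set $\mathbb B$ is omitted when it is $\mathbb R^d$.

## 2 The Model and Estimator

### 2.1 The Model and an Infeasible Estimator

We observe an i.i.d. sample from (1) and estimate $m(x)$. Let $F_u$ be the law of $\varepsilon_i$ given $X_i=u$, with expectation $E_u$ and standard deviation $\mathrm{sd}_u$. For $u$ near $x$ these laws will be close to an unknown law $F$ with density $f$. Define
$$\psi=-f'/f,\qquad I=E_F\psi^2,\qquad \tau^2=\sigma^2-1/I,\qquad \kappa^2=I-1/\sigma^2 .$$
Integration by parts gives $E_F\psi=0$ and $E_F\,\varepsilon\psi(\varepsilon)=1$. Hence $\tau^2=\sigma^2\kappa^2/I\ge0$, with equality only for Gaussian $F$.

Split the error as
$$\varepsilon=\psi(\varepsilon)/I+\eta(\varepsilon),\qquad \eta(e)=e-\psi(e)/I .$$
Under $F$ the two parts are uncorrelated, with variances $1/I$ and $\tau^2$. With independent errors, local likelihood behaves to first order like $\sum w_i\{Y_i-\eta(\varepsilon_i)\}$, where the $w_i$ are smoothing weights.

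If $F_u$ varies, then $E_u\eta(\varepsilon)$ varies too, and subtracting $\eta(\varepsilon_i)$ creates bias. We therefore give this term its own weights and consider the infeasible estimator $\sum w_iY_i-\sum v_i\eta(\varepsilon_i)$.

### 2.2 Our Estimator

Let $h$ be a bandwidth, and put $N=nh^d$, $k=\lceil\log N\rceil$ and $W=x+\mathbb B_{kh}$. The first $\lfloor n/k\rfloor$ observations form a pilot sample and the others form the main sample. Sums without limits run over main-sample observations with $X_i\in W$.

Section 2.3 constructs residuals $\tilde\varepsilon_i$ and pilot estimates $\hat\psi,\hat I,\hat\sigma^2$. The estimator is
$$\hat\theta=\sum w_iY_i-\sum v_i\,\hat\eta(\tilde\varepsilon_i),\qquad \hat\eta(e)=e-\hat\psi(e)/\hat I .\tag{3}$$
The weights satisfy
$$\sum w_ig(X_i)=g(x)\quad(g\in\Pi_\beta),\qquad \sum v_ig(X_i)=0\quad(g\in\Pi_\gamma).\tag{4}$$
Their worst-case biases are governed by
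$$\Gamma_1(w)=\sup_{[g]_{\beta,W}\le1}\Big\{\sum w_ig(X_i)-g(x)\Big\},\qquad \Gamma_2(v)=\sup_{[g]_{\gamma,W}\le1}\sum v_ig(X_i).$$
We use three choices of weights.

**W1 (kernel weights).** Let $K$ and $G$ be bounded and vanish outside $\mathbb B_T$. Assume $\int Kg=g(0)$ for $g\in\Pi_\beta$ and $\int Gg=0$ for $g\in\Pi_\gamma$. Put $u_i=(X_i-x)/h$, and let $n_T$ count the main-sample points with $u_i\in\mathbb B_T$. On these points, start from $\mathrm{vol}(\mathbb B_T)K(u_i)/n_T$ and $\mathrm{vol}(\mathbb B_T)G(u_i)/n_T$, and project orthogonally onto the constraints (4). All other weights are zero. We write
$$\Gamma_1(K)=\sup_{[g]_{\beta,\mathbb B_T}\le1}\Big\{\int Kg-g(0)\Big\},\qquad \Gamma_2(G)=\sup_{[g]_{\gamma,\mathbb B_T}\le1}\int Gg .$$

**W2 (outrigger weights).** Take $w$ from W1 and $v=w-\bar w$. Here $\bar w$ is the least squares fit to $w$ by a polynomial in $\Pi_\gamma$ over all main-sample points in $W$.

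**W3 (minimax weights).** Put $\hat\tau^2=(\hat\sigma^2-1/\hat I)_+$ and $\hat\kappa=\max\{(\hat I-\hat\sigma^{-2})_+^{1/2},\,M/L\}$. Define
$$\hat B=L\,\Gamma_1(w)+M(\hat\kappa/\hat I)\,\Gamma_2(v),\qquad \hat s^2=\|w\|^2/\hat I+\hat\tau^2\|w-v\|^2 .$$
For a given $z>0$, take a measurable minimizer of the convex function $\hat B+z\hat s$ subject to (4) and $|w_i|,|v_i|\le k/N$. If $\|w-v\|>\|w\|$, replace $v$ by $0$, which does not increase the criterion.

Whenever one of these constructions is undefined we set $\hat\theta=0$. This will have probability tending to zero.

### 2.3 Estimation of the Residuals and the Score

Let $\tilde m\in\Pi_\beta$ be the least squares polynomial fitted to the pilot observations in $W$. Put $\tilde\varepsilon_i=Y_i-\tilde m(X_i)$ in both samples.

Enumerate the positive rationals as $t_1,t_2,\dots$ with $t_j\le j$, and let $S(e)=(\cos t_je,\ \sin t_je)_{j\le k}$. Over the pilot observations in $W$, let $\hat A$ be the mean of $S'(\tilde\varepsilon_i)$, let $\hat\Omega$ be the covariance matrix of $S(\tilde\varepsilon_i)$, and let $\hat\sigma^2$ be the mean of $\tilde\varepsilon_i^2$. Set
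$$\hat\pi=(\hat\Omega+k^{-1}\mathrm{Id})^{-1}\hat A,\qquad \hat\psi=\hat\pi^\top S,\qquad \hat I=\hat\pi^\top\hat A .$$
The pilot average of $\hat\eta'(\tilde\varepsilon_i)$ is then exactly zero. This is why the error in the residuals has no first-order effect on (3).

## 3 Main Results

### 3.1 Assumptions

Fix a ball $U$ centered at $x$, constants $\beta,\gamma,L,C_0>0$ and $M\ge0$, and a constant $0<c_0<\beta/(2\beta+d)$.

**A1.** *The law of $X_i$ is fixed and has a density $f_X$ on $U$. This density is continuous at $x$, and $p=f_X(x)>0$.*

**A2.** *The law $F$ is fixed. It has mean zero, variance $\sigma^2<\infty$, and an absolutely continuous density with $I<\infty$.*

**A3.** *$[m]_{\beta,U}\le L$.*

**A4.** *For $u\in U$, $F_u$ has mean zero and*
$$\int(1+e^2)\,|F_u-F|(de)\le C_0\big(|u-x|^{c_0}+n^{-c_0}\big).$$

**A5.** *For every measurable $\varphi$ of at most linear growth and every ball $\mathbb B\subset U$ centered at $x$,*
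$$\big[\,u\mapsto E_u\varphi(\varepsilon)\,\big]_{\gamma,\mathbb B}\le M\sup_{u\in\mathbb B}\mathrm{sd}_u\,\varphi(\varepsilon).$$

**A6.** *$N\to\infty$ and $Nh^{2\beta}=O(1)$.*

Let $\mathcal P_n(\gamma,M)$ be the class of models satisfying A1–A5. Limit statements hold along every sequence of models from these classes, and are therefore uniform.

Assumption A4 only localizes the problem at $F$, so that $\sigma^2$ and $I$ have a meaning. Assumption A5 bounds the roughness of the regression of any feature of the error, measured in that feature's own standard deviations. Independent errors satisfy it with $M=0$. By the Cramér–Rao inequality, it holds with $\gamma=1$ if $u\mapsto F_u$ is a regular family whose Fisher information in each unit direction is at most $M^2$.

### 3.2 Asymptotic Distribution

Define the conditional bias
$$B_n=\sum w_im(X_i)-m(x)-\sum v_i\int\hat\eta\,dF_{X_i}.$$

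**THEOREM 1.** *Suppose that A1–A6 hold.*

*(a) With the weights W1,*
$$\sqrt N\,\{\hat\theta-m(x)-B_n\}\Rightarrow N\Big(0,\ \frac{\|K\|^2/I+\tau^2\|K-G\|^2}{p}\Big),$$
$$|B_n|\le Lh^\beta\{\Gamma_1(K)+o_p(1)\}+Mh^\gamma\{(\kappa/I)\Gamma_2(G)+o_p(1)\}.$$

*(b) If $M=0$ or $\gamma>\beta$, then with the weights W2,*
$$\sqrt N\,\Big\{\hat\theta-\sum w_im(X_i)\Big\}\Rightarrow N\big(0,\|K\|^2/(pI)\big).$$
*The centering may be replaced by $m(x)$ if $Nh^{2\beta}\to0$. If $F_u=F$ on $U$, then also*
$$\hat\theta=\sum w_i\{m(X_i)+\psi(\varepsilon_i)/I\}+o_p(N^{-1/2}).$$

REMARK 1. The assumptions of Linton and Xiao (2001) imply A1–A6 with $M=0$ and with $\beta$ equal to the order of their kernel. Part (b) therefore gives their conclusion (2), for the estimator (3), under weaker conditions. It also permits a bandwidth of the optimal order.

### 3.3 The Efficiency Bound

From now on
$$h=n^{-1/(2\beta+d)},\qquad r_n=h^\beta=N^{-1/2},\qquad \rho=2\beta/(2\beta+d).$$
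Fix $\alpha\in(0,1/2)$ and let $z=\Phi^{-1}(1-\alpha)$. For an estimator $T_n$ and a class $\mathcal P$, define
$$\mathcal R_n(T_n,c;\mathcal P)=\sup_{P\in\mathcal P}\max\big\{P(T_n-m(x)>cr_n),\ P(T_n-m(x)<-cr_n)\big\}.$$
We seek the smallest radius $c$ at which this can be held to $\alpha$.

The relative roughness of the errors is
$$\nu=\begin{cases}0,& M=0\text{ or }\gamma>\beta,\\ \min(M/L,\kappa),&\gamma=\beta,\\ \kappa,& M>0\text{ and }\gamma<\beta.\end{cases}$$
For functions $a,b$ on $\mathbb R^d$ let $\mathcal E(a,b)=\int\{a^2/\sigma^2+(\kappa a-b)^2\}$. Define
$$D=\inf\{\|a\|^2:\ a(0)=1,\ [a]_\beta\le1\},$$
$$J=D^{-1}\inf\{\mathcal E(a,b):\ a(0)=1,\ [a]_\beta\le1,\ [b]_\beta\le\nu\},\tag{5}$$
$$\omega(t)=L^{1-\rho}\Big(\frac{t^2}{pDJ}\Big)^{\rho/2}.\tag{6}$$
In (5), $a$ is a change in the regression function, and $b$ is a change in the shape of the errors that helps to conceal it.

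**PROPOSITION 1.** *Assume A2.*

*(a) $J=I$ if $\nu=0$, $J=\sigma^{-2}$ if $\nu=\kappa$, and $\sigma^{-2}<J<I$ if $0<\nu<\kappa$.*

*(b) With $q=\beta/(\beta+d)$ and $y=\kappa\nu/I$,*
$$\frac1J\ \ge\ \Big\{I^{-q}(1-y)^{1-q}+(\sigma^2-1/I)^{q}\,y^{1-q}\Big\}^{1/q}.\tag{7}$$
*Equality holds when $\beta=1$, in every dimension.*

**THEOREM 2.** *Suppose that A1 and A2 hold.*

*(a) For every $c<\omega(z)$,*
$$\liminf_{n\to\infty}\ \inf_{T_n}\ \mathcal R_n\big(T_n,c;\mathcal P_n(\gamma,M)\big)>\alpha .$$
*The infimum is over all estimators, including those that use $f$ and $f_X$.*

*(b) With the weights W3, uniformly over $\mathcal P_n(\gamma,M)$,*
$$\frac{\hat\theta-m(x)-B_n}{\hat s}\Rightarrow N(0,1),\qquad |B_n|\le\hat B+o_p(r_n),$$
$$\frac{\hat s}{r_n}\xrightarrow{p}\frac{\rho\,\omega(z)}{z},\qquad \frac{\hat B}{r_n}\xrightarrow{p}(1-\rho)\,\omega(z).$$
*Consequently $\limsup_n\mathcal R_n(\hat\theta,\omega(z);\mathcal P_n(\gamma,M))\le\alpha$. Each of the two confidence limits $\hat\theta\pm(\hat B+z\hat s)$ has asymptotic error probability at most $\alpha$.*

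REMARK 2. Applied to a Gaussian $F$, the theorem shows that (6) is the minimax radius for Gaussian errors of variance $1/J$. When $\nu=\kappa$, the proof shows that the bound is attained with $v=0$, that is, by a linear smoother. At the other end, (7) shows that $1/J-1/I$ is at least of order $M^{d/(\beta+d)}$ when $\gamma=\beta$, $\kappa>0$ and $M\downarrow0$. The loss thus has infinite slope at independence.

REMARK 3. If $\kappa>0$, $M>0$ and $\gamma\le\beta$, no estimator attains the local likelihood benchmark uniformly. This does not conflict with Young, Shah and Samworth (2026), who take a suitably consistent estimator of the conditional score as an input. It shows that on these classes no choice of that input can deliver the benchmark uniformly.

REMARK 4. We do not determine the exact constant for squared error, but we come within a factor $1.25$ of it. Take $z^2=2\beta/d$. By part (b), the asymptotic maximal risk of $(\hat\theta-m(x))/r_n$, under squared error truncated at any level, is at most
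$$\omega(z)^2\{(1-\rho)^2+\rho^2/z^2\}=\omega(z)^2/(1+z^2).$$
Now multiply the perturbation in the proof of part (a) by a parameter in $[-1,1]$. By Lemma D, the limit experiment is that of a normal mean, with bound arbitrarily close to $z$. The displayed quantity is the corresponding linear minimax risk, which is at most $1.25$ times the minimax risk (Donoho, Liu and MacGibbon, 1990). The asymptotic minimax theorem gives the claim as the truncation level tends to infinity.

### 3.4 Unknown Smoothness of the Errors

Let $\mathcal P_n^0$ consist of the models satisfying A1–A3 with $F_u=F$ for all $u$. Let $\omega_0$ be $\omega(z)$ computed with $J=I$, and let $\omega_1(\cdot)$ be (6) with $J=\sigma^{-2}$. Define $c^*(\delta)$ as the infimum of those $c$ for which some sequence $T_n$ satisfies both
$$\limsup_n\mathcal R_n(T_n,\omega_0;\mathcal P_n^0)\le\alpha+\delta,\qquad \limsup_n\mathcal R_n\big(T_n,c;\mathcal P_n(\gamma,M)\big)\le\alpha.\tag{8}$$

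**THEOREM 3.** *Suppose that A1 and A2 hold, $F$ is not Gaussian, $M>0$ and $\gamma\le\beta$. Let $t=\Phi^{-1}(1-\delta)$, so that $t\sim(2\log1/\delta)^{1/2}$ as $\delta\downarrow0$.*

*(a) There is a constant $c_1>0$ such that, for all small $\delta$,*
$$c_1\,\omega_1(t)\le c^*(\delta)\le 2^{1-\rho}\,\omega_1(t)\,(1+\rho z/t).$$
*The upper bound is attained by an estimator that uses only $\beta,L,\alpha,\delta$, and its guarantee does not need A5.*

*(b) If $\gamma<\beta\le1$, then $c^*(\delta)\sim2^{d/(2\beta+d)}\,\omega_1(t)$ as $\delta\downarrow0$.*

REMARK 5. It follows that $c^*(0)=\infty$. An estimator that is exactly efficient under independence cannot retain even the rate $r_n$ uniformly once $M>0$ and $\gamma\le\beta$. On the other hand, a small sacrifice $\delta$ restores the rate at a cost that is only logarithmic in $1/\delta$.

## 4 A Numerical Illustration

Let $\beta=\gamma=1$ and $0<\nu<\kappa$. Write $K_R$ for the probability density proportional to $(1-|u|/R)_+$. In W1 take $K=K_{R_1}$ and $G=K_{R_1}-K_{R_2}$, with
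$$R_1=R\,\big[J/\{I(1-y)\}\big]^{q},\qquad R_2=R\,(J\tau^2/y)^q .$$
Equality in (7) gives
$$(1-y)R_1+yR_2=R,\qquad R_1^{-d}/I+\tau^2R_2^{-d}=R^{-d}/J .$$
By Theorem 1(a), this estimator has the same variance and bias bound as the ordinary smoother with kernel $K_R$ would have under error variance $1/J$. The outrigger now has a finite width relative to the main window.

For Laplace errors with $f(e)=e^{-|e|}/2$ we have $\sigma^2=2$, $I=1$ and $\kappa^2=1/2$. With $d=1$ and $\lambda=M/(\kappa L)\le1$, formula (7) becomes $1/J=1+\sqrt{\lambda(2-\lambda)}$.

TABLE 1: Laplace errors, $\beta=\gamma=d=1$ (values of the formulas above)

| $M/(\kappa L)$ | 0 | 0.01 | 0.05 | 0.10 | 0.25 | 0.50 | 1 |
|---|---|---|---|---|---|---|---|
| $1/J$ | 1 | 1.141 | 1.312 | 1.436 | 1.661 | 1.866 | 2 |
| $R_2/R_1$ | $\infty$ | 14.1 | 6.24 | 4.36 | 2.65 | 1.73 | 1 |

At one tenth of the threshold, about 44% of the variance reduction available under independence is already lost.

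## 5 Appendix

Take $x=0$. The letters $C$ and $c$ denote positive constants that may change from line to line. Let $\zeta$ be smooth, with $0\le\zeta\le1$, equal to one on $\mathbb B_1$ and zero outside $\mathbb B_2$. Put $\zeta_R=\zeta(\cdot/R)$.

### 5.1 Preliminaries

When $\kappa>0$, the substitution $g=\kappa b/I$ gives
$$\mathcal E(a,b)=\int(Ia^2-2\kappa ab+b^2)=I\|a-g\|^2+\|g\|^2/\tau^2 .\tag{9}$$

**LEMMA A.** *(i) The infima defining $D$ and $J$ are attained, and*
$$\omega(t)=\max\{a(0):\ [a]_\beta\le L,\ [b]_\beta\le L\nu,\ p\,\mathcal E(a,b)\le t^2\}.\tag{10}$$

*(ii) If $c<\omega(t)$, there are compactly supported $a,b$ with $a(0)>c$, $[a]_\beta\le L$ and $p\,\mathcal E(a,b)<t^2$. Moreover $b=0$ if $\nu=0$, and $[b]_\beta<L\nu$ otherwise.*

*(iii) Let $\epsilon>0$. There is a kernel $K$ as in W1 with*
$$L\Gamma_1(K)+z\|K\|/\sqrt{pJ}\le\omega(z)+\epsilon .$$
*If $0<\nu<\kappa$, so that $\gamma=\beta$ and $M=L\nu$, there is also a pair $K,G$ as in W1 with*
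$$L\Gamma_1(K)+M(\kappa/I)\Gamma_2(G)+z\big\{(\|K\|^2/I+\tau^2\|K-G\|^2)/p\big\}^{1/2}\le\omega(z)+\epsilon .$$

PROOF. (i) On a unit ball, a function with bounded $\beta$-seminorm is a member of $\Pi_\beta$ plus a function with bounded derivatives up to order $\ell(\beta)$. All norms on $\Pi_\beta$ are equivalent. So bounds on the seminorm and on the $L^2$ norm give uniform bounds on these derivatives. This holds on $\mathbb R^d$, and on $\mathbb B_T$ uniformly in $T\ge1$.

A bound on $\mathcal E$ bounds both $\|a\|$ and $\|b\|$. The Arzelà–Ascoli theorem and Fatou's lemma now give attainment, and in particular $D>0$.

The map $g\mapsto Hg\big((L/H)^{1/\beta}\,\cdot\big)$ multiplies $g(0)$ by $H$, seminorms by $L$, and squared norms by $H^{2/\rho}L^{-d/\beta}$. This proves (10).

(ii) Take a maximizer in (10). If $\nu=0$, then $b$ is a square integrable polynomial, so $b=0$. The derivatives of $a$ and $b$ up to order $\ell(\beta)$ are bounded. Hence the product rule gives $[\zeta_Rg]_\beta\le[g]_\beta+o(1)$ as $R\to\infty$, for $g=a,b$. Multiply the pair by $(1-\epsilon)\zeta_R$, with $\epsilon$ small and $R$ large.

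(iii) Consider the second assertion. Let $\omega_T(t)$ be (10) with seminorms and integrals restricted to $\mathbb B_T$. The compactness argument in (i) shows that this maximum is attained and that $\omega_T(z)\to\omega(z)$. Fix $T$ with $\omega_T(z)\le\omega(z)+\epsilon$.

Let $\mathcal C$ be the convex set of pairs on $\mathbb B_T$ that obey the two seminorm bounds. Put $\mathcal T(a,b)=\sqrt p\,(a/\sigma,\ \kappa a-b)$, so that $\|\mathcal T(a,b)\|^2=p\,\mathcal E(a,b)$.

The function $\omega_T$ is concave, and it is unbounded because constants are allowed. It therefore has a supergradient $\lambda>0$ at $z$. On $\mathcal C$,
$$a(0)-\lambda\|\mathcal T(a,b)\|\le\omega_T(z)-\lambda z .$$
A maximizer $(a^*,b^*)$ for $\omega_T(z)$ must have $\|\mathcal T(a^*,b^*)\|=z$, and it gives equality here.

Put $(e_1,e_2)=\mathcal T(a^*,b^*)/z$, a unit vector with bounded components. Differentiating along segments from $(a^*,b^*)$ gives, on all of $\mathcal C$,
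$$a(0)-\int Ka+\frac\kappa I\int Gb\le\omega_T(z)-\lambda z,$$
where
$$K=\lambda\sqrt p\,(e_1/\sigma+\kappa e_2),\qquad G=\lambda\sqrt p\,Ie_2/\kappa .$$
Polynomials in $\Pi_\beta$ can be added freely to $a$ and $b$, so $K$ and $G$ satisfy the moment conditions of W1. Taking the supremum over $\mathcal C$ gives
$$L\Gamma_1(K)+M(\kappa/I)\Gamma_2(G)\le\omega_T(z)-\lambda z .$$
Finally,
$$\frac{\|K\|^2/I+\tau^2\|K-G\|^2}{p}=\frac{\lambda^2}{I}\big\{\|e_1/\sigma+\kappa e_2\|^2+\|\kappa e_1-e_2/\sigma\|^2\big\}=\lambda^2 .$$
This proves the second assertion. For the first, delete $b$ and repeat the argument with $\mathcal Ta=\sqrt{pJ}\,a$. The corresponding modulus is again $\omega$, by the scaling in (i). ∎

**LEMMA B.** *Under A1–A4 and A6:*

*(i) $\sup_W|\tilde m-m|=O_p(k^\beta N^{-1/2})$, and $\hat\psi,\hat\psi',\hat\psi''$ are bounded by $k^5$.*

*(ii) $\sup_{u\in W}|E_u\hat\psi'-\hat I|=O_p(N^{-c})$.*

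*(iii) In probability, $\hat I\to I$, $\hat\sigma^2\to\sigma^2$ and $\mathrm{Var}_F(\hat\psi-\psi)\to0$. Uniformly in $u\in W$, the covariance matrix of $(\varepsilon,\hat\psi(\varepsilon))$ under $F_u$ tends in probability to $\left(\begin{smallmatrix}\sigma^2&1\\1&I\end{smallmatrix}\right)$.*

*Here $\hat\psi$ is held fixed inside expectations.*

PROOF. By A6, $h\le CN^{-1/(2\beta)}$. Thus A4 gives
$$\sup_{u\in W}\int(1+e^2)\,|F_u-F|(de)=O(N^{-c}).\tag{11}$$

The number of pilot points in $W$ is of order $Nk^{d-1}\ge N$. After $W$ is rescaled to the unit ball, their polynomial Gram matrix converges to that of the uniform law. On $W$, $m$ is within $C(kh)^\beta$ of its Taylor polynomial, and the error variances are bounded. This proves the bound for $\tilde m$. The bounds for $\hat\psi$ follow from $|\hat A|\le k^{3/2}$ and $|\hat\pi|\le k^{5/2}$.

Let $A=E_FS'$, $\Omega=\mathrm{Cov}_F(S)$ and $\pi=(\Omega+k^{-1}\mathrm{Id})^{-1}A$. Integration by parts gives $A=\mathrm{Cov}_F(S,\psi)$. Hence $\pi$ minimizes $\mathrm{Var}_F(\pi^\top S-\psi)+|\pi|^2/k$.

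The constants and the functions $\cos t_je,\ \sin t_je$ span a dense subspace of $L^2(F)$, by uniqueness of Fourier transforms. Comparison with any fixed finite linear combination therefore shows that the minimum tends to zero. Consequently
$$\mathrm{Var}_F(\pi^\top S-\psi)\to0,\qquad \pi^\top A\to I .$$

The errors in $\hat A$ and $\hat\Omega$ have three sources: the use of residuals, the discrepancy (11), and sampling. Each is at most a power of $k$ times $O_p(N^{-c})$. The regularized inverses have norm at most $k$. Since $k=\lceil\log N\rceil$,
$$|\hat A-A|+|\hat\pi-\pi|+\sup_{u\in W}|E_uS'-A|=O_p(N^{-c}).$$
This gives (ii), because $E_u\hat\psi'-\hat I=\hat\pi^\top(E_uS'-\hat A)$. It also gives the limits of $\hat I$ and $\mathrm{Var}_F(\hat\psi-\psi)$.

By (11), $\varepsilon^2$ is asymptotically uniformly integrable under $F_u$, $u\in W$. The weak law of large numbers and (i) then give $\hat\sigma^2\to\sigma^2$. The covariance matrix converges under $F$, and (11) with (i) transfers this to $F_u$. ∎

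Let $\mathcal G$ be the $\sigma$-field generated by all the covariates and the pilot responses.

**LEMMA C.** *Assume A1–A4 and A6. Let $w,v$ be $\mathcal G$-measurable and satisfy (4). Suppose that $\|v\|=O_p(\|w\|)$, and that $\max_i(|w_i|,|v_i|)\le k/N$ with probability tending to one. Put*
$$s^2=\|w\|^2/I+\tau^2\|w-v\|^2,\qquad \xi_i=w_i\varepsilon_i-v_i\{\hat\eta(\varepsilon_i)-E_{X_i}\hat\eta\}.$$
*Then*
$$\hat\theta-m(0)-B_n=\sum\xi_i+o_p(s),\qquad \sum\xi_i/s\Rightarrow N(0,1),\qquad \hat s/s\xrightarrow{p}1 .$$
*If A5 also holds, then*
$$|B_n|\le L\Gamma_1(w)+M\{\kappa/I+o_p(1)\}\Gamma_2(v).\tag{12}$$

PROOF. There are $O_p(Nk^d)$ main-sample points in $W$, and $\sum w_i=1$. Hence
$$1/s=O_p(N^{1/2}k^{d/2}),\qquad \sum|v_i|=O_p(k^{d+1}),\qquad \|v\|=O_p(k^CN^{-1/2}).$$

Put $\Delta_i=m(X_i)-\tilde m(X_i)$, which is $\mathcal G$-measurable. The remainder in the expansion is, up to sign,
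$$\sum v_i\{\hat\eta(\varepsilon_i+\Delta_i)-\hat\eta(\varepsilon_i)\}=\sum v_i\Delta_i\hat\eta'(\varepsilon_i)+O_p(k^C/N),$$
by Lemma B(i). We have $E_u\hat\eta'=(\hat I-E_u\hat\psi')/\hat I$. By Lemma B(ii), the sum on the right therefore has conditional mean $O_p(k^CN^{-1/2-c})$ given $\mathcal G$. Its conditional standard deviation is $O_p(k^C/N)$. The remainder is thus $o_p(s)$.

Given $\mathcal G$, the $\xi_i$ are independent and centered. By Lemma B(iii), their total variance is
$$\sigma^2\|w\|^2-2\tau^2\sum w_iv_i+\tau^2\|v\|^2+o_p(\|w\|^2+\|v\|^2)=s^2\{1+o_p(1)\}.$$

With probability tending to one, $|\xi_i|\le C(|w_i|+|v_i|)(|\varepsilon_i|+k^5)$ for all $i$. For fixed $\epsilon>0$, the event $|\xi_i|>\epsilon s$ then forces $|\varepsilon_i|>N^{1/3}$. The Lindeberg sum is consequently at most
$$O_p(1)\,\sup_{u\in W}E_u\big[\varepsilon^2\,1(|\varepsilon|>N^{1/3})\big],$$
which tends to zero by (11). This proves asymptotic normality. The claim for $\hat s$ follows from Lemma B(iii).

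Finally, $E_u\varepsilon=0$ gives $E_u\hat\eta=-E_u\varphi/\hat I$ with $\varphi(e)=\hat\psi(e)-e/\sigma^2$. Lemma B(iii) gives $\sup_{u\in W}\mathrm{sd}_u\varphi\to\kappa$ in probability. Apply A3, and apply A5 to this $\varphi$, to obtain (12). ∎

The lower bounds use a bounded function $\chi$ with
$$E_F\chi=E_F\,\varepsilon\chi(\varepsilon)=0,\qquad E_F\chi^2=1 .$$
Put $\kappa_\chi=E_F\psi\chi$. If $\kappa>0$, then $\kappa_\chi$ can be made arbitrarily close to $\kappa$. To see this, truncate $\{\psi(e)-e/\sigma^2\}/\kappa$, restore the two orthogonality conditions with multiples of $1$ and $\mathrm{sign}(e)$, and normalize.

Let $h$ and $r_n$ be as in Section 3.3. Fix a baseline $a_0$ with $[a_0]_\beta\le L$. Call $(a,b)$ *admissible* if both functions have compact support and finite $\beta$-seminorm, $[a_0+a]_\beta\le L$, and one of the following holds:

- $b=0$;
- $M>0$ and $\gamma<\beta$;
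- $\gamma=\beta$ and $[b]_\beta<M$.

Let $Q_n^{a,b}$ be the law of the sample in the model
$$m(u)=r_n(a_0+a)(u/h),\qquad F_u(de)=\{1-r_nb(u/h)\chi(e)\}f(e)\,de .$$

**LEMMA D.** *Assume A1 and A2. If $(a,b)$ is admissible, this model belongs to $\mathcal P_n(\gamma,M)$ for large $n$. Under $Q_n^{0,0}$,*
$$\log\frac{dQ_n^{a,b}}{dQ_n^{0,0}}=Z_n(a,b)-\tfrac12V(a,b)+o_p(1),$$
*where*
$$Z_n(a,b)=r_n\sum_{i=1}^n\{a(u_i)\psi(\varepsilon_i)-b(u_i)\chi(\varepsilon_i)\},\qquad V(a,b)=p\int(Ia^2-2\kappa_\chi ab+b^2).$$
*For finitely many pairs the $Z_n$ are jointly asymptotically centered normal, with covariance given by the quadratic form $V$.*

PROOF. A3 holds by scaling. A4 holds because $\chi$ is bounded and orthogonal to $1$ and $e$, and $r_n=o(n^{-c_0})$.

For A5, note that
$$E_u\varphi=E_F\varphi-r_nb(u/h)E_F\varphi\chi,\qquad |E_F\varphi\chi|\le\mathrm{sd}_F\,\varphi .$$
The density ratio is at least $1-Cr_n$, so $\mathrm{sd}_u^2\varphi\ge(1-Cr_n)\,\mathrm{sd}_F^2\varphi$. Also $[r_nb(\cdot/h)]_\gamma=h^{\beta-\gamma}[b]_\gamma$. Admissibility now gives A5 for large $n$.

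After the baseline is subtracted, the conditional density of the response is
$$f(e-r_na)\{1-r_nb\,\chi(e-r_na)\}.$$
Under A2, $\sqrt f$ has weak derivative $-\psi\sqrt f/2\in L^2$. Translation is continuous in $L^2$. Hence the square root of this density equals
$$\sqrt f+\tfrac12r_n(a\psi-b\chi)\sqrt f+o(r_n)$$
in $L^2$, uniformly over bounded values of $a$ and $b$. The perturbation affects a set of covariates of probability $O(h^d)$, and $nh^dr_n^2=1$.

Let $\Lambda_i$ be the likelihood ratio of observation $i$, and put $U_i=2(\Lambda_i^{1/2}-1)$. The expansion gives
$$\sum_{i=1}^nU_i=Z_n-V/4+o_p(1),\qquad \sum_{i=1}^nU_i^2\xrightarrow{p}V,\qquad \max_i|U_i|\xrightarrow{p}0 .$$
Expanding $2\sum_{i=1}^n\log(1+U_i/2)$ to second order proves the formula. Joint normality follows from the Lindeberg theorem. ∎

### 5.2 Proof of Theorem 1

Consider W1. By A1, $n_T/N\to p\,\mathrm{vol}(\mathbb B_T)$, and averages of bounded functions of the $u_i\in\mathbb B_T$ converge to their uniform averages. The discrepancies in (4), expressed in the variable $u_i$, are therefore $o_p(1)$. The projection changes each weight by a polynomial in $u_i$ with coefficients $o_p(1/N)$. Hence
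$$\max_i(|w_i|,|v_i|)=O_p(1/N),\qquad N\|w\|^2\xrightarrow{p}\|K\|^2/p,\qquad N\|w-v\|^2\xrightarrow{p}\|K-G\|^2/p .\tag{13}$$

By (4), the suprema defining $\Gamma_1(w)$ and $\Gamma_2(v)$ may be restricted to functions whose Taylor polynomial at $0$ vanishes. After rescaling, such functions form a totally bounded subset of $C(\mathbb B_T)$. The weighted sums converge to the corresponding integrals uniformly on this set. Thus
$$\Gamma_1(w)\le h^\beta\{\Gamma_1(K)+o_p(1)\},\qquad \Gamma_2(v)\le h^\gamma\{\Gamma_2(G)+o_p(1)\}.\tag{14}$$
Lemma C now proves (a).

Consider W2. There are of order $Nk^d$ points in $W$, their rescaled Gram matrix has a nonsingular limit, and $\sum|w_i|=O_p(1)$. So $\max_i|\bar w_i|=O_p(N^{-1}k^{-d})$. It follows that
$$\|w-v\|^2=o_p(1/N),\qquad \sum|v_i|=O_p(1),\qquad \Gamma_2(v)=O_p\big((kh)^\gamma\big).\tag{15}$$
If $M=0$ or $\gamma>\beta$, then $M(kh)^\gamma=o(N^{-1/2})$ by A6. Lemma C and (14) give the limit in (b) and the statement about its centering.

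If $F_u=F$ on $U$, then
$$\sum\xi_i-\sum w_i\psi(\varepsilon_i)/I=\sum\bar w_i\eta(\varepsilon_i)+\sum v_i\{\eta(\varepsilon_i)-\hat\eta(\varepsilon_i)+E_F\hat\eta\}.$$
Given $\mathcal G$, this has mean zero. Its variance is at most $2\tau^2\|\bar w\|^2+2\|v\|^2\,\mathrm{Var}_F(\hat\eta-\eta)=o_p(1/N)$. Since $\sum v_i=0$, the last assertion follows. ∎

### 5.3 Proof of Proposition 1

(a) If $\nu=0$, then $b=0$ and $J=I$. If $\nu=\kappa$, the choice $b=\kappa a$ gives $J=\sigma^{-2}$.

Let $0<\nu<\kappa$. Taking $a$ extremal for $D$ and $b=\nu a$ gives $J\le\sigma^{-2}+(\kappa-\nu)^2<I$. If $J$ were equal to $\sigma^{-2}$, a minimizer in (5) would have $b=\kappa a$ with $a$ extremal for $D$. An extremal $a$ has $[a]_\beta=1$, since otherwise contracting its argument would reduce its norm. Then $[b]_\beta=\kappa>\nu$, a contradiction.

(b) For $\nu=0$ both sides of (7) equal $1/I$, so let $\nu>0$. By (9), $DJ$ is the minimum of
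$$\|a-g\|^2/V_1+\|g\|^2/V_2,\qquad V_1=1/I,\quad V_2=\tau^2,\tag{16}$$
subject to $a(0)=1$, $[a]_\beta\le1$ and $[g]_\beta\le y$.

Put $y_1=1-y$ and $y_2=y$, and let $H_j\propto V_j^qy_j^{1-q}$ with $H_1+H_2=1$. Let $g_j$ be the extremal function for $D$, rescaled to have value $H_j$ at zero and seminorm $y_j$. The pair $(a,g)=(g_1+g_2,\ g_2)$ is feasible. Its value in (16) is
$$D\sum_{j=1}^2\frac{H_j^{2+d/\beta}}{V_jy_j^{d/\beta}}=D\Big(\sum_{j=1}^2V_j^qy_j^{1-q}\Big)^{-1/q}.$$
This proves (7).

Now let $\beta=1$. Every function feasible for $D$ dominates $(1-|u|)_+$ in absolute value, so $g_j=(H_j-y_j|u|)_+$. The radius of $g_j$ is $R_j=H_j/y_j\propto(V_j/y_j)^q$. Since $y\le\kappa^2/I=\tau^2/\sigma^2$, we have $V_1/y_1\le\sigma^2\le V_2/y_2$. Hence $R_1\le R_2$.

The integral $\int g_j/V_j$ is proportional to $H_jR_j^d/V_j$, which does not depend on $j$. So $g_j/V_j$ is a common positive multiple of the density of $R_jZ$, where $Z$ has density proportional to $(1-|u|)_+$.

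The derivative of (16) at our pair is therefore a positive multiple of the linear form
$$(a,g)\mapsto E\,a(R_1Z)+E\{g(R_2Z)-g(R_1Z)\}.$$
On the feasible set this form is at least $1-R_1E|Z|-y(R_2-R_1)E|Z|$. Our pair attains this value, because $R_1\le R_2$. By convexity it minimizes (16). ∎

### 5.4 Proof of Theorem 2

#### 5.4.1 The Lower Bound

Take $a_0=0$. For $c<\omega(z)$, choose $(a,b)$ from Lemma A(ii) with $t=z$. Both $\pm(a,b)$ are admissible. Choose $\chi$ so that $V=V(a,b)<z^2$.

Let $Q_n^\pm$ be the two resulting laws, and let $\Lambda^\pm$ be their likelihood ratios with respect to $Q_n^{0,0}$. For any estimator, Lemma D and Fatou's lemma give
$$Q_n^+(T_n\le0)+Q_n^-(T_n>0)\ge E\min(\Lambda^+,\Lambda^-)\ge2\Phi(-\sqrt V)-o(1).\tag{17}$$
Under $Q_n^\pm$ the target is $\pm a(0)r_n$, and $a(0)>c$. Each of the two events in (17) is therefore an error larger than $cr_n$. Since $\Phi(-\sqrt V)>\alpha$, this proves (a).

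#### 5.4.2 The Upper Bound

We first show that
$$\hat B+z\hat s\le r_n\{\omega(z)+o_p(1)\}.\tag{18}$$
It suffices to exhibit feasible weights with value at most $r_n\{\omega(z)+\epsilon+o_p(1)\}$ for each $\epsilon>0$. There are three cases.

- If $\nu=\kappa$, use the single kernel of Lemma A(iii) with $v=0$.
- If $\nu=0<\kappa$, then $M=0$ or $\gamma>\beta$. Use the single kernel with the weights W2.
- If $0<\nu<\kappa$, use the pair from Lemma A(iii). Here $M/L<\kappa$, so $\hat\kappa\to\kappa$.

In each case (13)–(15) and Lemma B give feasibility and the required value. This proves (18).

The weights W3 are $\mathcal G$-measurable and satisfy $\|v\|\le2\|w\|$. So Lemma C applies and gives the normal limit. If $M>0$, then $\hat\kappa\to\max(\kappa,M/L)>0$. Hence (12) gives $|B_n|\le\hat B\{1+o_p(1)\}$, and this also holds if $M=0$. By (18), $\hat B=O_p(r_n)$, so $|B_n|\le\hat B+o_p(r_n)$.

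It remains to find the limits of $\hat s$ and $\hat B$. Fix $t>0$, take $(a,b)$ from Lemma A(ii), and put $g=\kappa b/I$. Write $a_i=a(u_i)$ and $g_i=g(u_i)$. For large $n$, the functions $r_na(\cdot/h)$ and $r_nb(\cdot/h)$ have $\beta$- and $\gamma$-seminorms at most $L$ and $M$, respectively. The definitions of $\Gamma_1$ and $\Gamma_2$ give
$$\hat B\{1+o_p(1)\}\ge r_n\Big\{a(0)-\sum w_i(a_i-g_i)-\sum(w_i-v_i)g_i\Big\}.$$
By the Cauchy–Schwarz inequality, (9) and the law of large numbers, the two sums together are at most
$$s\Big[\sum\{I(a_i-g_i)^2+g_i^2/\tau^2\}\Big]^{1/2}=\frac{s}{r_n}\{p\,\mathcal E(a,b)\}^{1/2}\{1+o_p(1)\}.$$
When $\kappa=0$ we have $g=0$, and the term involving $\tau$ is omitted.

Since $a(0)$ can be arbitrarily close to $\omega(t)$,
$$\hat B+t\hat s\ge r_n\{\omega(t)-o_p(1)\}\qquad\text{for every }t>0 .\tag{19}$$
Subtract (18) from (19), and let $t$ tend to $z$ from each side. This gives $\hat s/r_n\to\omega'(z)=\rho\omega(z)/z$. Then (18) and (19) at $t=z$ give $\hat B/r_n\to(1-\rho)\omega(z)$. The statements about error probabilities follow from the normal limit. ∎

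### 5.5 Proof of Theorem 3

#### 5.5.1 The Upper Bound

Let $\hat\theta_0$ be the estimator of Theorem 2 computed with $M=0$ and $\gamma=\beta$.

Let $\tilde\theta,\tilde B,\tilde s$ come from W3 with $v=0$ imposed and with $t/2$ in place of $z$. When $v=0$, the argument of Section 5.4.2 applies with $\nu=\kappa$ and does not use A5. So the conclusions of Theorem 2(b) hold for $\tilde\theta$ under A1–A4, with
$$\tilde B/r_n\to(1-\rho)\,\omega_1(t/2),\qquad \tilde s/r_n\to2\rho\,\omega_1(t/2)/t .$$
Let $T_n$ be the point closest to $\hat\theta_0$ in the interval $\tilde\theta\pm(\tilde B+t\tilde s)$.

If $T_n>m(0)+\omega_0r_n$, then either $\hat\theta_0>m(0)+\omega_0r_n$ or the lower endpoint of the interval exceeds $m(0)$. On $\mathcal P_n^0$ these events have asymptotic probabilities at most $\alpha$ and $\delta$. The other tail is symmetric, so the first condition in (8) holds.

Under A1–A4, $|T_n-\tilde\theta|\le\tilde B+t\tilde s$. Hence each tail of $T_n-m(0)$ beyond $2\tilde B+(t+z)\tilde s$ has asymptotic probability at most $\alpha$. Divided by $r_n$, this bound converges to
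$$2\omega_1(t/2)(1+\rho z/t)=2^{1-\rho}\omega_1(t)(1+\rho z/t).$$

#### 5.5.2 The Lower Bounds

Let $T_n$ satisfy (8). Let $a_*$ be the maximizer in (10) for $\nu=0$ and $t=z$. Thus $a_*(0)=\omega_0$ and $pI\|a_*\|^2=z^2$.

We choose a baseline $a_0$ with $a_0(0)=0$, and compactly supported $a_j\to a_*$ in $L^2$, such that $a_j(0)>\omega_0$ and $[a_0\pm a_j]_\beta\le L$.

- For part (a), take $a_0=0$. Obtain $a_j$ by multiplying $(1+1/j)\,a_*\big((1+1/j)^{-2/\beta}\,\cdot\big)$ by $\zeta_R$ for large $R$, as in Lemma A(ii).
- For part (b), $a_*=(\omega_0-L|u|^\beta)_+$. Take $a_j=(\omega_0+1/j-L|u|^\beta)_+$ and $a_0=-(L|u|^\beta-\omega_0-1)_+$. Then $a_0\pm a_j$ are $1$-Lipschitz functions of $L|u|^\beta$, which gives the seminorm bound.

*Step 1: near efficiency constrains the sign of $T_n$.* Put $z_j^2=V(a_j,0)$, so that $z_j\to z$. Put $Z_n=Z_n(a_j,0)/z_j$. The laws $Q_n^\pm=Q_n^{\pm a_j,0}$ have independent errors. By (8), the left side of (17) is at most $2\alpha+2\delta+o(1)$. It is also at least
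$$E\min(\Lambda^+,\Lambda^-)+E\big[(\Lambda^+-\Lambda^-)_+\,1(T_n\le0)\big].$$
The first term is at least $2\Phi(-z_j)-o(1)$. On $\{Z_n>1\}$, apart from an event of vanishing probability, $\Lambda^+-\Lambda^-$ exceeds a positive constant depending only on $\alpha$. For all large $j$ it follows that
$$\limsup_nQ_n^{0,0}(T_n\le0,\ Z_n>1)\le C_\alpha\delta .\tag{20}$$

*Step 2: transfer to a model with varying errors.* Fix $\epsilon'>0$. Suppose that $(a,b)$ is admissible and that
$$V(a,b)\le(1-\epsilon')^2t^2,\qquad \mu:=\frac p{z_j}\int a_j(Ia-\kappa_\chi b)\ge3 .\tag{21}$$
By Lemma D and the Neyman–Pearson lemma, the event in (20) has asymptotic $Q_n^{a,b}$-probability at most
$$\Phi\{\Phi^{-1}(C_\alpha\delta)+(1-\epsilon')t\}.$$
This tends to zero with $\delta$.

By Le Cam's third lemma (van der Vaart, 1998, Chapter 6), $Z_n\Rightarrow N(\mu,1)$ under $Q_n^{a,b}$. For small $\delta$ we conclude that $\liminf_nQ_n^{a,b}(T_n>0)>1/2>\alpha$. The target under this law is $a(0)r_n$. The second condition in (8) therefore forces
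$$c\ge-a(0).$$
It remains to construct pairs satisfying (21). In each case $j$ is chosen after the pair.

*Step 3: part (a).* Choose $\chi$ with $\kappa_\chi\ge3\kappa/4$. Put
$$a=-H\zeta_R,\qquad b=-(2I/\kappa)H\zeta_R,\qquad R=C_1H^{1/\beta},$$
with $C_1$ large enough for admissibility. Then $V\le CH^{2/\rho}$. Also $Ia-\kappa_\chi b$ is a constant multiple of $\zeta_R$, and the constant is at least $IH/2$.

The function $a_*$ has the smallest norm in the convex set $\{g:\ g(0)=\omega_0,\ [g]_\beta\le L\}$. This set contains $\omega_0\zeta_R$ for large $R$. Hence $\omega_0\int a_*\zeta_R\ge\|a_*\|^2$, and $\mu$ is at least a fixed positive multiple of $H$ for large $j$.

Taking $H$ to be a small multiple of $t^\rho$ satisfies (21) for small $\delta$. This proves (a).

*Step 4: part (b).* Fix $\epsilon\in(0,1)$ and put
$$H=(1-\epsilon)\,2^{1-\rho}\omega_1(t),\qquad a=-(H-L|u|^\beta+a_0)_+,\qquad b=\kappa_\chi a-C_1Ha_* .$$
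Then $a(0)=-H$, and $a_0+a=\min(a_0,\ L|u|^\beta-H)$ has seminorm at most $L$. Since $\gamma<\beta$, the pair is admissible.

We have $|a|\le H$ and $Ia-\kappa_\chi b=(I-\kappa_\chi^2)a+\kappa_\chi C_1Ha_*$. For $\kappa_\chi>0$ and a sufficiently large constant $C_1$, $\mu$ is therefore at least a fixed positive multiple of $H$.

Moreover $|a|\le(H+\omega_0+1-2L|u|^\beta)_+$, and $H^2=O(t^{2\rho})=o(t^2)$. Consequently
$$V=p(I-\kappa_\chi^2)\|a\|^2+O(H^2)\le\big\{\sigma^2(I-\kappa_\chi^2)(1-\epsilon)^{2/\rho}+o(1)\big\}t^2 .$$
Since $I-\kappa^2=\sigma^{-2}$, choosing $\kappa_\chi$ close enough to $\kappa$ gives (21) for some $\epsilon'>0$ and all small $\delta$. Thus $c^*(\delta)\ge H$ for small $\delta$. Letting $\epsilon\downarrow0$ and using the upper bound proves (b). ∎

## References

Armstrong, T.B., and M. Kolesár (2018). Optimal inference in a class of regression models. *Econometrica* 86, 655–683.

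Armstrong, T.B., and M. Kolesár (2021). Sensitivity analysis using approximate moment condition models. *Quantitative Economics* 12, 77–108.

Bickel, P.J. (1982). On adaptive estimation. *Annals of Statistics* 10, 647–671.

Bickel, P.J. (1984). Parametric robustness: small biases can be worthwhile. *Annals of Statistics* 12, 864–879.

Brown, L.D., and M.G. Low (1996). A constrained risk inequality with applications to nonparametric functional estimation. *Annals of Statistics* 24, 2524–2535.

Chamberlain, G. (1987). Asymptotic efficiency in estimation with conditional moment restrictions. *Journal of Econometrics* 34, 305–334.

Cox, D.D. (1985). A penalty method for nonparametric estimation of the logarithmic derivative of a density function. *Annals of the Institute of Statistical Mathematics* 37, 271–288.

Donoho, D.L. (1994). Statistical estimation and optimal recovery. *Annals of Statistics* 22, 238–270.

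Donoho, D.L., and R.C. Liu (1991). Geometrizing rates of convergence, III. *Annals of Statistics* 19, 668–701.

Donoho, D.L., R.C. Liu, and B. MacGibbon (1990). Minimax risk over hyperrectangles, and implications. *Annals of Statistics* 18, 1416–1437.

Donoho, D.L., and M.G. Low (1992). Renormalization exponents and optimal pointwise rates of convergence. *Annals of Statistics* 20, 944–970.

Huber, P.J. (1968). Robust confidence limits. *Zeitschrift für Wahrscheinlichkeitstheorie und verwandte Gebiete* 10, 269–278.

Jin, S., L. Su, and Z. Xiao (2015). Adaptive nonparametric regression with conditional heteroskedasticity. *Econometric Theory* 31, 1153–1191.

Lepski, O.V. (1990). On a problem of adaptive estimation in Gaussian white noise. *Theory of Probability and Its Applications* 35, 454–466.

Linton, O., and Z. Xiao (2001). A nonparametric regression estimator that adapts to error distribution of unknown form. SFB 373 Discussion Paper 2001,33, Humboldt University Berlin.

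Linton, O., and Z. Xiao (2007). A nonparametric regression estimator that adapts to error distribution of unknown form. *Econometric Theory* 23, 371–413.

Newey, W.K. (1988). Adaptive estimation of regression models via moment restrictions. *Journal of Econometrics* 38, 301–339.

Staniswalis, J.G. (1989). The kernel estimate of a regression function in likelihood-based models. *Journal of the American Statistical Association* 84, 276–283.

Stein, C. (1956). Efficient nonparametric testing and estimation. In *Proceedings of the Third Berkeley Symposium on Mathematical Statistics and Probability*, Vol. 1. University of California Press.

Stone, C.J. (1975). Adaptive maximum likelihood estimators of a location parameter. *Annals of Statistics* 3, 267–284.

van der Vaart, A.W. (1998). *Asymptotic Statistics*. Cambridge University Press.

Young, E.H., R.D. Shah, and R.J. Samworth (2026). Outrigger local polynomial regression. arXiv:2603.11282.
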